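# Two-Way Adversarial Wiretap Channel with Constant-Size Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial wiretap channel, an unbounded adversary reads a fraction $\rho_r$ of each codeword and adds errors to a fraction $\rho_w$, touching at most a fraction $\rho<1$ in all. An authenticated public channel makes secure communication possible even if $\rho_r+\rho_w\ge1$. In known protocols, the number of public bits grows with the message length.

We show that this number can be constant when the wiretap channel is two-way and has a large alphabet. Let $\Delta=1+\lfloor\min(\rho_r,\rho_w)/(1-\rho_w)\rfloor$. Then $\lceil\log(\Delta^2-\Delta+1)\rceil+\lceil\log\Delta\rceil$ public bits suffice to send a message of any length with perfect secrecy and any error probability $\delta>0$. For long messages and small $\delta$, at least $2\log\Delta$ bits are necessary. Against a static adversary, and with statistical secrecy, our public bits also suffice to approach the rate $1-\rho$ that is achieved with unlimited discussion. For fixed $\Delta\ge2$, and message and codeword lengths at most $2^{1/\delta}$, the round complexity of protocols with constant-size discussion is $\log^*(1/\delta)\pm O(1)$.

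In particular, consider secure message transmission over $N$ two-way wires of which $t$ are corrupted, with $N/2\le t<2N/3$. For messages of at least two bits and $\delta\le1/32$, exactly three public bits are necessary and sufficient.

## 1 Introduction

Wyner [21] showed that channel noise can take the place of a secret key. Maurer [14] showed that this works for many more channels if Alice and Bob also have a *public discussion* (PD) channel, which Eve can read but not alter. Wang and Safavi-Naini [20] proved an adversarial counterpart. In their adversarial wiretap (AWTP) channel, Eve chooses which components of a codeword to read and which to corrupt. With public discussion, the secrecy capacity over large alphabets is the fraction $1-\rho$ of components that she leaves alone. The model is closely related to secure message transmission with public discussion (SMT-PD) [7, 8, 19], in which the components are wires of a network.

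#### Motivation

These capacity results treat the PD channel as free. In applications it is the expensive resource. It is emulated by a network-wide protocol in almost-everywhere secure computation [8], and by a human in device pairing. Yet the protocol of [20] sends the entire ciphertext over it. The best result we know, due to Garay, Givens and Ostrovsky [7], sends a number of public bits logarithmic in the message length.

How much public discussion is really needed? One might expect at least $\log(1/\delta)$ bits for error probability $\delta$, since Eve can guess a shorter transcript. We show that this is false once the AWTP channel may be used in both directions, which is the case left open in [20].

### 1.1 Our work

#### Model and Definitions

Codewords have $N$ components, and the protocol chooses the length of the components. Messages have $m$ bits. An $(\epsilon,\delta)$-protocol has leakage $\epsilon$ and error probability $\delta$. The schedule of a protocol is fixed, so neither silence nor timing carries information. The *public communication* $b$ is the total number of bits sent over PD. Our results are in terms of

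$$\Delta=1+\Big\lfloor\frac{\min(\rho_r,\rho_w)}{1-\rho_w}\Big\rfloor,\qquad b^*(\Delta)=\lceil\log(\Delta^2-\Delta+1)\rceil+\lceil\log\Delta\rceil .$$

#### Bounds

Let $\Delta\ge2$. Suppose that $m$ is large enough, and $\epsilon,\delta$ are small enough, in terms of $\Delta$ alone. We prove the following for any number of AWTP rounds.

- Every protocol has $b\ge2\lceil\log\Delta\rceil$, and $b\ge3$ if $\Delta=2$.
- If PD is used in only two rounds, and $\Delta-1$ is a prime power, then $b\ge b^*(\Delta)$.
- If PD is used in at most three rounds, then $b\ge3\log\Delta-O(1)$.
- Even without secrecy, $b\ge2\log\Delta-O(1)$.

We also prove that every protocol needs at least $\log^*\frac1{\epsilon+2\delta}-\log^*b-2$ rounds. For long messages and vanishing error, no constant $b$ suffices over a one-way AWTP channel.

#### Construction

For every $\rho<1$ we give polynomial-time protocols with $b=b^*(\Delta)$. They use PD in at most two rounds and take $\log^*(mN/\delta)+\mathrm{poly}(\Delta)$ rounds in all. As $m$ grows they achieve:

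- key agreement at rate $1-\rho$, with perfect secrecy;
- message transmission at rate at least $(1-\rho)/2$, with perfect secrecy;
- message transmission at rate $1-\rho-\xi$, with $\epsilon=\delta$ and $O(1/\xi)$ further rounds, provided that Eve is static.

For example, $\rho_r=\rho_w=0.9$ needs at most eleven public bits. If $\Delta=1$, none are needed.

The bounds and the construction come from one observation. Eve can surround Alice and Bob with a $\Delta$-regular network of simulated copies of themselves. The public transcript must then tell the real partner from the copies, so it must be a graph colouring that is computed locally. Conversely, certain distributed colouring algorithms remain correct on one edge when all other vertices cheat. The number of colours they need depends only on the degree.

### 1.2 Relation with SMT-PD

SMT-PD with $t$ corrupted wires out of $N$ is the case of a static adversary with $\rho_r=\rho_w=\rho=t/N$. Here $\Delta=\lfloor N/(N-t)\rfloor$. For $t\ge N/2$, long messages and small error, our results determine its public communication complexity to be $\Theta(\log\frac N{N-t})$.

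### 1.3 Related Work

SMT is due to Dolev, Dwork, Waarts and Yung [4]. Franklin and Wright [6] showed that with $t\ge N/2$, public discussion cannot give perfect secrecy and perfect reliability together. Shi et al. [19] showed that three rounds are needed, two of them public. Koshiba and Sawada [10] showed that both parties must speak publicly. Safavi-Naini and Wang [18] studied key agreement over two-way AWTP channels. Our outer protocol, which sends random values, compares hashes and extracts a key, follows [19, 20].

Two results in other models are close in spirit. Hirt, Maurer and Raykov [9] showed that among three parties, one ternary broadcast can be amplified to a broadcast of any length, while one binary broadcast cannot. Our emulation of a public message for $\Delta=2$ is an analogue for wires. Naor, Segev and Smith [16] authenticate an $n$-bit message over a *fully* corrupted channel in $\log^*n$ rounds with $2\log(1/\delta)+O(1)$ authentic bits, and show that this many bits are needed. By our results, one honest wire among a fixed number removes the dependence on $\delta$.

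We borrow several techniques.

- Replacing a string by positions that distinguish it goes back to Cole and Vishkin [2] and Orlitsky [17].
- Colour reduction by polynomials is due to Linial [12], and greedy colour reduction is folklore.
- Simulating copies of honest parties is the method of Fischer, Lynch and Merritt [5].
- Our round bound adapts those of Linial [12] and Naor [15].
- The games in Appendix A are inspired by the determinacy method of Marks [13] and its use for local algorithms [1].

### 1.4 Organization

Sections 2 and 3 define the channels and protocols. Section 4 proves the lower bounds and Section 5 gives the construction. Section 6 specializes the results to SMT-PD, and Section 7 lists what remains open.

## 2 Preliminaries

Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $\mathbf{SD}$ is statistical distance. Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{k+1}(x)=2^{\mathrm{tow}_k(x)}$. We write $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$. For a string $x$ and a tuple $I$ of positions, $x[I]$ is the restriction of $x$ to $I$.

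### 2.1 Channel Models

Fix integers $N$, $t_r=\rho_rN$, $t_w=\rho_wN$ and $t=\rho N$, with $\max(t_r,t_w)\le t<N$. Put $h=N-t_w$, so that $\Delta=1+\lfloor\min(t_r,t_w)/h\rfloor$.

**Definition 1 (two-way AWTP channel).** In one invocation, either party sends a codeword of $N$ components, which are bit strings of a common length. Eve adaptively reads the components in a set $S_r$. She adds, bitwise modulo two, an error that vanishes outside a set $S_w$. These sets satisfy
$$|S_r|\le t_r,\qquad |S_w|\le t_w,\qquad |S_r\cup S_w|\le t .$$
Eve is *mobile* if the bounds apply to each invocation separately. She is *static* if they apply to the unions of her sets over all invocations.

As is usual in SMT, the sizes are upper bounds, and Eve may leave a component in $S_w$ unchanged.

**Definition 2 (PD channel).** The PD channel delivers a string unchanged from either party to the other, and also shows it to Eve.

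## 3 Two-Way $\mathsf{AWTP_{PD}}$ Protocol

Alice has a message $M$ in a set $\mathcal M$ with $|\mathcal M|\ge2$. The parties have independent private coins and no shared key. In each *round*, one party sends a codeword, a public string, or both. The speaker and all lengths are fixed in advance. A round is *public* if its public string is nonempty.

Alice sends $b_A$ public bits in all, Bob sends $b_B$, and $b=b_A+b_B$. The *cost* is the total number of bits sent over the AWTP channel in both directions. The *rate* is $\log|\mathcal M|$ divided by the cost.

**Definition 3.** An *$(\epsilon,\delta)$-protocol* satisfies the following for every adversary.

1. Secrecy: for any two messages, Eve's views are within statistical distance $\epsilon$.
2. Reliability: for every message, Bob outputs it with probability at least $1-\delta$.

In a *$(0,\delta)$-key agreement*, Alice outputs a key that is uniform and independent of Eve's view. Bob outputs the same key with probability at least $1-\delta$.

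## 4 Bounds on $(\epsilon,\delta)$-Protocols

Throughout this section $\Delta\ge2$. All the attacks are static, so the bounds hold for both kinds of adversary.

### 4.1 Lower Bound on Public Communication

**Theorem 1.** *Consider an $(\epsilon,\delta)$-protocol with $|\mathcal M|\ge\Delta^2$ and $\epsilon+\delta\le1/(2\Delta^4)$.*

1. *Both $b_A$ and $b_B$ are at least $\lceil\log\Delta\rceil$.*
2. *If there are at most two public rounds, and $\Delta=2$ or $\Delta-1$ is a prime power, then $b\ge b^*(\Delta)$.*
3. *If $\Delta=2$, then $b\ge3$.*

*Notation.* Fix $\Delta$ disjoint sets of $h$ components each, called *ports*. Eve can leave any one port untouched, read and overwrite the other ports, and add uniform noise to the remaining components. In doing so she reads $(\Delta-1)h\le t_r$ components and touches $N-h=t_w$. The noisy components arrive as fresh uniform strings, which we count among the receiver's coins. The same works with any smaller number of ports.

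Let $\Gamma$ be a finite simple regular bipartite graph whose degree is the number of ports. By König's theorem, its edges can be labelled by ports so that each vertex sees each port once. Place a copy of Alice, with a message $M_A$, at each left vertex $A$. Place a copy of Bob at each right vertex. All copies have independent coins. Extend the parties' algorithms arbitrarily to histories on which they are undefined.

For $T\in\{0,1\}^b$, *run $T$* is the following execution. The copies exchange the contents of their ports along the edges, and all of them take $T$ as the public transcript. A copy *agrees* with $T$ if, in run $T$, the public strings that it would send are those in $T$.

For each edge $e=AB$ there is exactly one transcript $T(e)$ with which both ends agree. It is built round by round. Run $T(e)$ is a real execution between $A$ and $B$, in which Eve leaves the port of $e$ untouched and simulates all the other copies. We call this the *attack at $e$*.

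**Lemma 1.** *Let $e\ne e'$ be edges of $\Gamma$.*

1. *If $e=AB$, $e'=A'B$ and $M_A\ne M_{A'}$, then $\Pr[T(e)=T(e')]\le2\delta$.*
2. *If $e=AB$ and $e'=AB'$, then $\Pr[T(e)=T(e')]\le\epsilon+2\delta$.*

*Proof.* (1) If the transcripts are equal, then $B$ has the same output in the attacks at $e$ and at $e'$. He errs in at least one of them.

(2) The event $E=\{T(e)=T(e')\}$ occurs exactly when $B'$ agrees with $T(e)$. Put $M=M_A$. Let $F$ be the event that $E$ occurs and $B'$ outputs $M$ in run $T(e)$. In the attack at $e$, Eve simulates $B'$, so her view determines $F$.

Write $\Pr'$ for probabilities when $A$ is given a message $M'\ne M$ instead. Then
$$\Pr[E]\le\Pr[F]+\delta\le{\Pr}'[F]+\epsilon+\delta\le\epsilon+2\delta .$$
The middle step is secrecy against the attack at $e$. The other two steps are reliability against the attack at $e'$. ∎

*Proof of Theorem 1.* Let $\Gamma$ have degree $\Delta$ and at most $\Delta^2$ vertices on each side. Give the copies of Alice distinct messages. There are fewer than $\Delta^4$ pairs of adjacent edges. By Lemma 1 and a union bound, we can fix all coins so that adjacent edges have different transcripts.

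(1) Take $\Gamma=K_{\Delta,\Delta}$. A copy of Alice agrees with the $\Delta$ distinct transcripts of her edges. Any two of these first differ at a bit sent by Bob. Hence $2^{b_B}\ge\Delta$, and symmetrically $2^{b_A}\ge\Delta$.

(2) By (1), each party has exactly one public round. Let $\Gamma$ be the incidence graph of a projective plane of order $\Delta-1$, or the hexagon if $\Delta=2$. Each side has $\Delta^2-\Delta+1$ vertices, and any two vertices on one side have a common neighbour.

Suppose two copies of the party who speaks first on PD would send the same string. Their common neighbour gives the same reply to both, so two adjacent edges have equal transcripts. Hence the first public string takes at least $\Delta^2-\Delta+1$ values. By (1), the second has at least $\lceil\log\Delta\rceil$ bits.

(3) If $b\le2$ there are at most two public rounds, and (2) gives $b\ge3$. ∎

A stronger attack, in which the simulated copies steer the transcript, gives more.

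**Theorem 2.** *Let $d=\lfloor\log\Delta\rfloor-2$ and $\delta_0=(2\Delta)^{-\Delta-2}$. Consider an $(\epsilon,\delta)$-protocol with $\delta\le\delta_0$ and $|\mathcal M|\ge1/\delta_0$.*

1. *For every $\epsilon$, we have $b\ge2d$.*
2. *If $\epsilon\le\delta_0$ and there are at most $k$ public rounds, where $k\ge2$, then $b\ge\big(2+1/\lfloor k/2\rfloor\big)d$.*

**Lemma 2.** *Under the assumptions of Theorem 2, suppose that an initial segment of the public transcript has $x\le d$ bits from Alice and $y\le d$ bits from Bob. Then $b_A\ge d+x-y$. If $\epsilon\le\delta_0$, then also $b_B\ge d+y-x$.*

The proof is in Appendix A.

*Proof of Theorem 2.* We may assume $d\ge1$.

(1) The empty segment gives $b_A\ge d$, so we are done if $b_B\ge d$. Otherwise take the segment that ends with Alice's $d$-th bit. It gives $b_A\ge2d-b_B$.

(2) Now both parties send at least $d$ bits. Merge consecutive public rounds of the same party into turns, and follow the transcript until $x$ or $y$ first reaches $d$. This happens before the last turn, so the party concerned has had at most $\lfloor k/2\rfloor$ turns. During one of them, $x-y$ moves by at least $d/\lfloor k/2\rfloor$. By Lemma 2,
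$$b\ge2d+\max(x-y)-\min(x-y),$$
where the extremes are over the segments followed. ∎

### 4.2 Lower Bound on Round Complexity

**Theorem 3.** *Every $(\epsilon,\delta)$-protocol with $r$ rounds and $b$ public bits satisfies*
$$\epsilon+2\delta\ge1/\mathrm{tow}_{r+2}(b).$$
*If only Alice uses the AWTP channel, then $2\delta+1/|\mathcal M|\ge2^{-2^b}$, for any number of rounds.*

We use a standard fact about shift graphs.

**Lemma 3.** *Let $U_1,U_2,\dots$ be independent and identically distributed, and let $f$ take at most $c\ge2$ values. Then*
$$\Pr[f(U_1,\dots,U_r)=f(U_2,\dots,U_{r+1})]\ge1/\mathrm{tow}_r(c).$$

*Proof.* Call a colouring of the increasing $r$-tuples from $[n]$ *proper* if $(i_1,\dots,i_r)$ and $(i_2,\dots,i_{r+1})$ have different colours whenever $i_1<\dots<i_{r+1}$. We claim that a proper colouring with $c$ colours requires $n\le\mathrm{tow}_{r-1}(c)$.

This is clear for $r=1$. For $r>1$, colour each $(r-1)$-tuple by the set of colours of its extensions to the right. The colour of $(i_1,\dots,i_r)$ belongs to the set of $(i_1,\dots,i_{r-1})$ but not to that of $(i_2,\dots,i_r)$. So the new colouring is proper, and the claim follows by induction.

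Take $n=\mathrm{tow}_{r-1}(c)+1$, and colour each tuple by $f(U_{i_1},\dots,U_{i_r})$. Some increasing $(r+1)$-tuple always violates properness. There are at most $2^{n-1}=\mathrm{tow}_r(c)$ such tuples, and each violates it with the probability in the statement. ∎

*Proof of Theorem 3.* Use two ports. Let $\Gamma$ be a cycle $\cdots A_0B_0A_1B_1\cdots$ of length more than $4r+4$, with all messages equal. Let $U_i$ be the coins of $A_i$ and $B_i$.

Define the *colour* of a copy as the set of transcripts with which it agrees. There are at most $c=2^{2^b}$ colours. The colour of $B_i$ depends only on the copies within distance $r-1$. So it is a function of $r$ consecutive $U$'s, and the function is the same for every $i$.

If $B_0$ and $B_1$ have the same colour, then $B_1$ agrees with $T(A_1B_0)$, and so $T(A_1B_1)=T(A_1B_0)$. Lemmas 1(2) and 3 give the first claim.

For the second claim, give the copies of Alice independent uniform messages. They receive nothing on their ports, so their colours are independent and identically distributed. Thus $A_0$ and $A_1$ have the same colour with probability at least $1/c$, and then $T(A_0B_0)=T(A_1B_0)$. By Lemma 1(1), this has probability at most $2\delta+1/|\mathcal M|$. ∎

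## 5 A Protocol with $b^*(\Delta)$ Public Bits

We describe the building blocks first and then the protocol. Eve is mobile unless stated otherwise.

### 5.1 Hashing and Extraction

Let $\mathbb F$ be a field with $2^\lambda>N$ elements. For $s\in\mathbb F$ and $x\in\mathbb F^n$, put $\mathsf{hash}_s(x)=\sum_{l=1}^nx_ls^l$. For $x\ne x'$ and any $a\in\mathbb F$,
$$\Pr_s[\mathsf{hash}_s(x)-\mathsf{hash}_s(x')=a]\le n2^{-\lambda}.\tag{1}$$
The *tag* of $x$ under a uniform key $\kappa=(s,p)$ is $\mathsf{tag}_\kappa(x)=\mathsf{hash}_s(x)+p$. One tag reveals nothing about $s$. So after seeing one tag, Eve can forge the tag of another string of the same length with probability at most $n2^{-\lambda}$.

Fix distinct nonzero $g_1,\dots,g_N\in\mathbb F$. For $c_1,\dots,c_N\in\mathbb F^u$, put
$$\mathsf{Ext}(c_1,\dots,c_N)=\Big(\sum_ig_i^{\,a}c_i\Big)_{0\le a<N-t}.$$
Vandermonde matrices are invertible. So when any $t$ components are fixed, $\mathsf{Ext}$ is a bijection of the other $N-t$.

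### 5.2 List Transmission

We use algebraic manipulation detection (AMD) codes [3]. For every $n$ and $\gamma'>0$, there is an efficient randomized encoding of $n$ bits into $n+O(\log(n/\gamma'))$ bits with the following property. If an offset independent of the encoder's coins is added, the decoder outputs the original string or rejects, except with probability $\gamma'$.

To *list-send* a string $x$, put an independent AMD encoding of $x$ in each component. The receiver forms the list of all strings that are decoded from at least $h$ components. The list *overflows* if it has more than $\Delta$ entries.

**Lemma 4.** *The list always contains $x$. It overflows with probability at most $N\gamma'$.*

*Proof.* At least $h$ components are unchanged. The coins of an unread component are independent of Eve's view. So, except with probability $N\gamma'$, wrong strings are decoded only from components in $S_r\cap S_w$. There are at most $\min(t_r,t_w)$ of these, and they support at most $\Delta-1$ entries. ∎

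### 5.3 Emulating a Public Message

Bob has a string $V\in\{0,1\}^\ell$, and Alice must never accept a wrong one.

**Theorem 4.** *There is a polynomial-time protocol with $\log^*\ell+O(\Delta^8)$ list transmissions, followed by $\lceil\log(\Delta^2-\Delta+1)\rceil$ public bits from Bob, such that Alice outputs $V$ if no list overflows and aborts otherwise. With $O(\log\Delta)$ public bits, $\log^*\ell+O(1)$ list transmissions suffice.*

*Proof.* If $\Delta=1$, Bob just list-sends $V$. Let $\Delta\ge2$, and assume first that no list overflows. Call a string held by Bob a *name* if Alice could compute $V$ from it and from her view. The first name is $V$ itself. We shrink the name in three steps.

**Step 1: down to $10\Delta^2$ bits.** The parties alternately list-send strings $\mu_1,\mu_2,\dots$ of fixed lengths $\ell_1,\ell_2,\dots$. Bob begins with $\mu_1=V$. Let $L_k$ be the list formed by the receiver of $\mu_k$.

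That party chooses a tuple $I_{k+1}$ of $\Delta$ positions on which the strings of $L_k$ are pairwise distinct. Such a tuple exists, because positions can be added one at a time so that each splits a class of strings not yet distinguished.

The string $\mu_{k+1}$ begins with $I_{k+1}$. For $k\ge2$ it continues with a table whose rows are
$$\big(\nu[I_{k+1}],\ \mu_{k-1}[I(\nu)]\big),\qquad\nu\in L_k .$$
Here $I(\nu)$ is the tuple of positions with which $\nu$ begins, read modulo $\ell_{k-1}$. Rows are repeated so that there are $\Delta$ of them. The party can compute this table, since it sent $\mu_{k-1}$ itself.

Suppose the sender of $\mu_k$ learns the true $\mu_{k+1}$. It looks up the row that begins with $\mu_k[I_{k+1}]$. Since $\mu_k\in L_k$, the second entry of this row is $\mu_{k-1}[I_k]$, which identifies $\mu_{k-1}$ in $L_{k-1}$. By induction, $\mu_k$ is a name for every odd $k$.

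The lengths satisfy $\ell_{k+1}\le\Delta\lceil\log\ell_k\rceil+2\Delta^2$. With $z_k=\max(1,\ell_k/\Delta^2)$, this gives
$$z_{k+1}\le\tfrac12\log z_k+5\le\max(\log z_k,10).$$
So after $\log^*\ell+O(1)$ rounds, Bob has a name of at most $10\Delta^2$ bits.

The remaining steps use a two-round *exchange*. Bob list-sends his name $x$. Alice list-sends her list $L$ back, written as a $\Delta$-tuple. Bob keeps the received tuples that contain $x$, and lets $U$ be the set of their other entries. Then
$$x\in L,\qquad L\setminus\{x\}\subseteq U,\qquad|U|\le\Delta(\Delta-1).\tag{2}$$

**Step 2: down to $400\Delta^8$ values.** View names as polynomials over $\mathbb F_2$ of degree less than $10\Delta^2$. Fix a binary field of size $Q$, with $10\Delta^4<Q\le20\Delta^4$.

After an exchange, fewer than $Q$ field elements are roots of some $x-x'$ with $x'\in U$. Bob picks an element $z$ that is not such a root. By (2), the pair $(z,x(z))$ identifies $x$ in $L$. This pair is the new name.

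**Step 3: down to $\Delta^2-\Delta+1$ values.** Suppose names lie in $[c]$, where $c>\Delta^2-\Delta+1$. The parties perform an exchange. If $x\ne c$, Bob sets $x'=x$. If $x=c$, he picks $x'\in[c-1]\setminus U$, which is possible by (2).

In the first case $x'\in L$, and in the second $x'\notin L$. So Alice can recover $x$ from $x'$, and $x'\in[c-1]$ is a name. Repeat until $c=\Delta^2-\Delta+1$.

Finally Bob sends his name over PD. Omitting Step 3 gives the second version.

It remains to handle overflow. A party whose list overflows sends zeros in its remaining AWTP rounds. If this party is Bob, he publishes a reserved value $\bot$. The number $\Delta^2-\Delta+1$ is odd and greater than one, so $\bot$ costs no extra bit. Alice aborts if her own list overflowed or if she receives $\bot$. ∎

By Theorem 2(1), with the parties' roles exchanged, this number of public bits is optimal up to an additive constant for long strings and small error probability.

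### 5.4 The $\mathsf{AWTP_{PD}}$ Protocol

The parties first agree on a key of $m$ bits. Put
$$\lambda=\Big\lceil\log\frac{2N(m+2+\Delta^2)}{\delta}\Big\rceil,\qquad u=\Big\lceil\frac m{(N-t)\lambda}\Big\rceil .$$
Choose $\gamma'$ so that the probability of any overflow is at most $\delta/2$.

> **Key Agreement Protocol**
>
> 1. **Alice → Bob, AWTP.** Component $i$ is a uniform triple $(r_i,\kappa_i,p_i)\in\mathbb F^u\times\mathbb F^2\times\mathbb F$. Bob receives $(r_i',\kappa_i',p_i')$.
>
> 2. **Bob → Alice, emulated PD.** Bob picks a uniform $s\in\mathbb F$ and computes $v_i=\mathsf{hash}_s(r_i',\kappa_i')+p_i'$. He sends $V=(s,v_1,\dots,v_N)$ using Theorem 4. If Alice aborts, she sends only zeros in Steps 3 to 5 and takes a fresh uniform key.
>
> 3. **Alice → Bob, AWTP.** Alice list-sends the set $G=\{i:\ v_i=\mathsf{hash}_s(r_i,\kappa_i)+p_i\}$. Bob writes his list as a $\Delta$-tuple $L$, truncating it if it overflows.
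>
> 4. **Bob → Alice, AWTP.** Bob list-sends $L$ together with $\mathsf{tag}_{\kappa_i'}(L)$ for all $i\in[N]$.
>
> 5. **Alice → Bob, PD.** Alice takes the first entry of her list whose tags are valid under $\kappa_i$ for all $i\in G$. She publishes a position of $G$ in its tuple, using $\lceil\log\Delta\rceil$ bits. If there is no such entry or position, she publishes zeros.
>
> **Output.** Alice applies $\mathsf{Ext}$ to $(r_1,\dots,r_N)$ with the components outside $G$ set to zero, and keeps $m$ bits. Bob does the same with the $r_i'$, using the set at the published position of $L$.

Let $C$ be the set of components that Eve neither reads nor writes in Step 1. Then $|C|\ge N-t$.

**Lemma 5.** *Alice's key is uniform and independent of Eve's view.*

*Proof.* Condition on Eve's view of Step 1, on the components outside $C$, on all the $\kappa_i$, and on all coins used in Steps 2 to 5. The pairs $(r_i,p_i)$, $i\in C$, are still uniform and independent. Hence so are the pairs $(r_i,v_i)$.

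If Alice does not abort, she holds the true $V$, and so $C\subseteq G$. Therefore the rest of the communication, the set $G$, and the decision to abort are all functions of $(v_i)_{i\in C}$. Given these values, $(r_i)_{i\in C}$ is uniform, and so is the output of $\mathsf{Ext}$. If Alice aborts, her key is fresh. ∎

**Lemma 6.** *The two keys differ with probability at most $\delta$.*

*Proof.* Apart from overflow, there are two bad events.

The first is that some $i$ with $(r_i',\kappa_i')\ne(r_i,\kappa_i)$ passes the test in Step 3. The seed $s$ is chosen after Step 1, so by (1) this has probability at most $N(u+2)2^{-\lambda}$.

For the second, fix $i\in C$. The event is that Alice's list in Step 4 does not overflow, and contains a tuple other than $L$ with a valid tag under $\kappa_i$. The pad $p_i$ makes $v_i$ independent of $\kappa_i$. So her list depends on $\kappa_i$ only through the one tag of $L$. A tuple has $\Delta N$ bits, so this event has probability at most $\Delta\cdot\Delta N2^{-\lambda}$.

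Since $u\le m$, the two probabilities sum to at most $\delta/2$. If neither event occurs and no list overflows, then Bob's true message passes the test in Step 5, and every entry that passes contains $L$. So Bob learns $G$. Also $r_i'=r_i$ for all $i\in G$, so the keys are equal. ∎

**Theorem 5.** *Let $\rho<1$, $m\ge1$ and $0<\delta<1/2$. The following polynomial-time protocols exist for keys or messages of $m$ bits. Each sends $b^*(\Delta)$ public bits, in at most two public rounds. Below, $\eta=\mathrm{poly}(N,\log(m/\delta))$ and $R=\log^*(mN/\delta)+O(\Delta^8)$.*

1. *A $(0,\delta)$-key agreement against a mobile adversary, with $R$ rounds and cost at most $\frac m{1-\rho}+\eta$.*
2. *A $(0,\delta)$-protocol against a mobile adversary, with $R$ rounds and cost at most $\frac m{1-\rho}+\frac m{1-\rho_w}+\eta$.*
3. *For each $1\le k\le m$, a $(\delta,\delta)$-protocol against a static adversary, with $R+2k$ rounds and cost at most*
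$$\frac m{1-\rho}\Big(1+\frac{\rho_w}{k(1-\rho_w)}\Big)+k\eta .$$

*With $O(\log\Delta)$ public bits, the term $O(\Delta^8)$ can be replaced by $O(1)$.*

*Proof.* Part 1 follows from Theorem 4 and Lemmas 5 and 6. Step 1 costs $N(u+3)\lambda\le m/(1-\rho)+4N\lambda$. The string $V$ has $(N+1)\lambda$ bits, and all later steps together cost $\mathrm{poly}(N,\lambda)$. Parts 2 and 3 use the key and make no further use of PD. They are proved in Appendix B. ∎

## 6 Two-Way $\mathsf{AWTP_{PD}}$ Protocols and SMT-PD

In SMT-PD, Eve reads and controls up to $t$ of $N$ two-way wires. A missing or malformed transmission is read as zeros. On a component that Eve has read, an additive error is an arbitrary substitution. So SMT-PD is the static case of Definition 1 with $t_r=t_w=t$.

**Corollary 1.** *Consider SMT-PD with $N/2\le t<N$ and perfect secrecy. Let $\Delta=\lfloor N/(N-t)\rfloor$, $m\ge2\log\Delta$ and $0<\delta\le1/(2\Delta^4)$.*

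1. *The minimum public communication lies between $2\lceil\log\Delta\rceil$ and $b^*(\Delta)<3\log\Delta+2$.*
2. *If $t<2N/3$, it is exactly three bits.*
3. *If $\Delta-1$ is a prime power, the minimum over protocols with two public rounds is exactly $b^*(\Delta)$.*
4. *Fix $\Delta$ and $b\ge b^*(\Delta)$, and let $m,N\le2^{1/\delta}$. The minimum number of rounds with at most $b$ public bits is $\log^*(1/\delta)\pm O(1)$.*

*Proof.* Combine Theorem 5(2) with Theorems 1 and 3. ∎

#### Comparison with known results

Table 1 fixes $\rho=t/N$ and an arbitrarily small $\xi>0$, and takes $m$ large. The rates of the earlier protocols are as computed in [20]. The rate $1-\rho$ cannot be exceeded as $\epsilon,\delta\to0$, even with unlimited discussion [7].

**Table 1.** SMT-PD protocols.

| Protocol | Public bits | Rate | Secrecy | Rounds |
|---|---|---|---|---|
| [19], [20], Protocol I of [7] | at least $m$ | $1-\rho-\xi$ | perfect | $3$ |
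| Protocol II of [7] | logarithmic in $m$ | at most $(1-\rho)/3$ | perfect | $O(1)$ |
| Theorem 5(2) | $b^*(\Delta)$ | $(1-\rho)/2-\xi$ | perfect | $\log^*\frac{mN}\delta+O(1)$ |
| Theorem 5(3) | $b^*(\Delta)$ | $1-\rho-\xi$ | $\epsilon=\delta$ | $\log^*\frac{mN}\delta+O(1)$ |

Wang and Safavi-Naini observed that one-way wires lose nothing in rate or rounds when discussion is free. Theorems 3 and 5 show that they do lose in public communication. For $m\ge\log(1/\delta)$, one-way wires need $\log\log(1/\delta)-O(1)$ public bits, while two-way wires need a constant number.

## 7 Conclusion

Over a two-way AWTP channel with a large alphabet, the amount of public discussion needed is governed by the single parameter $\Delta$. It need not grow with the message length, the codeword length or the reliability. The price is a number of rounds that grows like $\log^*$, and this price is unavoidable.

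Two questions are not settled here.

1. When PD is used in four or more rounds, we place the leading constant in $b=\Theta(\log\Delta)$ only between $2$ and $3$.
2. With $b^*(\Delta)$ public bits, we reach message rate $1-\rho$ only for a static adversary and statistical secrecy. We do not determine the best message rate for a mobile adversary, or with perfect secrecy.

## A Proofs for Section 4

### A.1 Proof of Lemma 2

We use the $\Delta$ ports of Section 4.1. Call a family of transcripts *A-consistent* if no two of them first differ at a bit of Alice. Define *B-consistent* in the same way for Bob. We prove the bound on $b_A$ in three steps, and then exchange the roles.

**Step 1: a game on each port.** A *side* at port $j$ consists of a copy of Alice with a uniform message, together with a randomized strategy that feeds her other ports. This strategy sees those ports and the public transcript. An *opponent* is any randomized strategy for Bob's end of port $j$ and for Bob's public bits. A side and an opponent together produce a transcript $T$.

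Put $p=1/(2\Delta)$. Call $S\subseteq\{0,1\}^b$ *$j$-forcible* if some side at port $j$ achieves $\Pr[T\in S]\ge p$ against every opponent. There are finitely many pure strategies. So by the minimax theorem, if $S$ is not $j$-forcible, some opponent keeps $\Pr[T\in S]<p$ against every side.

Let $I\subseteq[\Delta]$. We prove two facts.

**(F1)** *If $S_j$ is not $j$-forcible for each $j\in I$, there is an A-consistent family $T_j\notin S_j$, $j\in I$.*

Connect one copy of Alice to the corresponding opponents, and feed zeros to her other ports. Using the same coins throughout, let $T_j$ be the transcript obtained when opponent $j$ supplies Bob's public bits and the other opponents take these bits as given. The family is A-consistent, because two executions coincide until their transcripts differ.

From the point of view of opponent $j$, the rest of the system is a side. Hence $\Pr[T_j\in S_j]<p$, and a union bound proves (F1).

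**(F2)** *If $S_j$ is $j$-forcible for each $j\in I$, there is a B-consistent family of distinct transcripts $T_j\in S_j$, $j\in I$.*

Connect one copy of Bob to the corresponding sides, which have independent coins, and feed zeros to his other ports. In *execution $j$*, side $j$ supplies Alice's public bits. Any other side runs until the end of the first round in which its own public string differs from the transcript. After that it is replaced by zeros. Use the same coins in all executions, and let $T_j$ be the transcript of execution $j$. This family is B-consistent.

Each execution is a legal attack on Bob and the copy of Alice in side $j$. If $T_i=T_j$, the two executions are identical. Then either the two messages are equal or Bob errs in one of the executions. So the probability that the $T_j$ are not all distinct is at most
$$\binom\Delta2\Big(2\delta+\frac1{|\mathcal M|}\Big)\le3\binom\Delta2\delta_0<p^\Delta .$$

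It remains to show that $\Pr[T_j\in S_j\text{ for all }j\in I]\ge p^{|I|}$. Fix Bob's coins, and generate all the executions together, round by round. While side $j$ is running in execution $i$, executions $i$ and $j$ coincide. So each side is used along a single history, and its inputs are functions of the earlier outputs of the sides. Given all the histories, the coins of the sides therefore remain independent.

Let $W_j$ be the minimum, over all ways for an opponent to continue, of the probability of $T_j\in S_j$ given the current history of side $j$. At the start $W_j\ge p$. At the end $W_j$ is the indicator of $T_j\in S_j$. In a round of Bob, no $W_j$ decreases. In a round of Alice, the $W_j$ change independently and each keeps its conditional mean. So the expectation of $\prod_jW_j$ never decreases, which proves (F2).

**Step 2: walking down the transcript.** For a prefix $v$, let $\Lambda_v$ be the set of transcripts that extend $v$. Let $E_v$ be the set of transcripts that first depart from $v$ at a bit of Bob. Call $S\subseteq\Lambda_v$ *$j$-good at $v$* if $S\cup E_v$ is $j$-forcible.

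We maintain a prefix $v$, a set $J$ of ports, and powers of two $\alpha$ and $\beta$, with two properties.

- **(a)** Let $I\subseteq J$ with $|I|\le\alpha$, and suppose each $S_j\subseteq\Lambda_v$, $j\in I$, is not $j$-good at $v$. Then there is an A-consistent family $T_j\in\Lambda_v\setminus S_j$.
- **(b)** Let $I\subseteq J$ with $|I|\le\beta$, and suppose each $S_j\subseteq\Lambda_v$, $j\in I$, is $j$-good at $v$. Then there is a B-consistent family of distinct $T_j\in S_j$.

By (F1) and (F2), these hold for the empty prefix with $J=[\Delta]$ and $\alpha=\beta=2^d$.

*Suppose the next bit is Bob's.* A set $S$ is $j$-good at $v0$ exactly when $S\cup\Lambda_{v1}$ is $j$-good at $v$, and similarly for $v1$. So (a) passes to both children.

If (b) holds at $v0$ with $\beta/2$, move to $v0$. Otherwise take a counterexample $(S_j)_{j\in I_0}$, remove $I_0$ from $J$, and move to $v1$. We claim that (b) holds there with $\beta/2$. If not, let $(S_j)_{j\in I_1}$ be a counterexample. Apply (b) at $v$ to the sets $S_j\cup\Lambda_{v1}$ for $j\in I_0$, and $S_j\cup\Lambda_{v0}$ for $j\in I_1$. The resulting family is B-consistent, so it lies entirely in $\Lambda_{v0}$ or entirely in $\Lambda_{v1}$. This contradicts the first or the second counterexample, respectively.

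*Suppose the next bit is Alice's.* A set is $j$-good at a child exactly when it is $j$-good at $v$. So (b) passes to both children.

If (a) holds at $v0$ with $\alpha/2$, move to $v0$. Otherwise remove the ports of a counterexample from $J$ and move to $v1$. If there were also a counterexample at $v1$, we could apply (a) at $v$ to the two together. The resulting A-consistent family would lie under one child and contradict one of them. So (a) holds at $v1$ with $\alpha/2$.

**Step 3: counting.** After $x$ bits of Alice and $y$ bits of Bob, we have $\alpha=2^{d-x}\ge1$ and $\beta=2^{d-y}\ge1$. The numbers of ports removed are bounded by two geometric series, each of sum less than $2^d$. Hence $|J|\ge\Delta-2^{d+1}\ge\beta$.

By (a) with $|I|=1$, the whole set $\Lambda_v$ is $j$-good for every $j\in J$. By (b), $\Lambda_v$ contains $\beta$ distinct transcripts, any two of which first differ at a bit of Alice. She has $b_A-x$ bits left, so $2^{b_A-x}\ge2^{d-y}$.

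**The bound on $b_B$.** Exchange the roles of the parties, and give Alice a fixed message. The only change is the bound on $\Pr[T_i=T_j]$ in (F2), where one copy of Alice now faces several copies of Bob. In execution $i$, Eve simulates side $j$. She sees whether it matches the whole transcript, which happens exactly when $T_i=T_j$, and she sees the output of its Bob. The proof of Lemma 1(2) then gives $\Pr[T_i=T_j]\le\epsilon+2\delta\le3\delta_0$. The rest is unchanged. ∎

## B Proofs for Section 5

Once the parties share a key, they can use *tagged transmission*. Each component carries its tag under a fresh part of the key, and the receiver rejects components with invalid tags. Unless a tag is forged, exactly the altered components are rejected. With a Reed–Solomon code of dimension $h$, this delivers $n$ bits in one round at cost $n/(1-\rho_w)+O(N\lambda')$, where $\lambda'$ is the length of a tag.

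In both proofs, we run the key agreement with error probability $\delta/4$. We choose $\lambda'=O(\log(mN/\delta))$ so that, by (1), the probability of any forgery is at most $\delta/4$.

### B.1 Proof of Theorem 5(2)

The parties agree on a key of $m+2N\lambda'$ bits. Alice uses $m$ of these bits as a one-time pad. She sends the ciphertext by coded tagged transmission, using the other key bits for the tags.

By Lemma 5, the pad is exactly uniform and independent of Eve's earlier view and of the tag keys. So secrecy is perfect, even in executions where Bob has the wrong key. The error probability is at most $\delta/2$. The cost is that of the key agreement plus that of one transmission. ∎

### B.2 Proof of Theorem 5(3)

The parties agree on $O(kN\lambda')$ key bits, used only for tags. Work over the field with $2^{\lambda'}$ elements. Pad the message and split it into blocks $M_1,\dots,M_k$, each consisting of $N-t$ vectors of length $u'$. Put $D_0=\emptyset$. Phase $j$ has two rounds, and uses the coset coding of Ozarow and Wyner [11].

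1. Alice picks $c^{(j)}$ uniformly, subject to $\mathsf{Ext}(c^{(j)})=M_j$ and $c_i^{(j)}=0$ for $i\in D_{j-1}$. She sends its components with tags.
2. Bob lets $D_j$ be the union of $D_{j-1}$ and the set of rejected positions. He sends $D_j$ to Alice by coded tagged transmission.

After phase $k$, Alice sends all the values $c_i^{(j)}$ with $i\in D_j\setminus D_{j-1}$, in one coded tagged transmission. She pads them to $t_w$ vectors. A party that cannot carry out a step sends zeros.

Consider the ideal execution in which the keys are equal, the tags are uniform strings, and exactly the altered components are rejected. For every message, the real execution is within statistical distance $\delta/2$ of it.

In the ideal execution $D_k\subseteq S_w$, because Eve is static. So at most $t_w$ vectors are resent. Bob obtains every component of every $c^{(j)}$, and decodes correctly.

For secrecy, give Eve each resent value at the end of its own phase. This can only help her. In phase $j$, the positions revealed to her, together with $D_{j-1}$, lie in $S_r\cup S_w$. So there are at most $t$ of them. Every assignment to $t$ components extends to exactly one preimage of $M_j$. Hence each newly revealed component outside $D_{j-1}$ is uniform given all that she has seen, whatever the message is. Her ideal view is thus independent of the message, and her real views for two messages are within distance $\delta$.

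The $k$ codewords cost $kNu'\lambda'$ bits. Resending costs $t_wu'\lambda'/(1-\rho_w)$ bits, which is a fraction $\rho_w/(k(1-\rho_w))$ of that amount. Since $k(N-t)u'\lambda'\le m+kN\lambda'$, these two terms give the stated cost up to $k\cdot\mathrm{poly}(N,\lambda')$. The tags, the sets $D_j$ and the key agreement cost at most a further $k\cdot\mathrm{poly}(N,\log(m/\delta))$. ∎
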